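# A Cauchy limit for Rao's score test with observed information on large dimensional covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rao's score statistic for a covariance matrix can be computed with the expected or the observed information. In fixed dimension the two versions are asymptotically equal under the null hypothesis. Suppose instead that $p/n\to q$ with $3/2-\sqrt2<q<3/2+\sqrt2$, and that the standardized variables are i.i.d. with all moments finite. We prove that the observed-information statistic has an explicit Cauchy null limit and is asymptotically independent of the expected-information statistic. For normal data with population eigenvalues bounded away from zero and infinity, its power as a test of $\Sigma=I$ tends to its size whenever $\|\Sigma-I\|_F^2=o(p)$. The main tool is a Cauchy limit theorem for the resolvent trace of a real sample covariance matrix at a fixed point of the bulk. It allows a general population spectrum with the same bounds, under a regularity condition if the data are not normal. For normal data we also find the null limits outside the interval and in critical windows at its endpoints.

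## 1. Introduction

Procedures that agree in fixed dimension may behave differently when the dimension $p$ is comparable with the sample size $n$. Let $\mathbf x_1,\dots,\mathbf x_n$ be a sample from a $p$-dimensional population with unknown mean $\mu$ and covariance matrix $\Sigma$, and consider
$$H_0:\Sigma=\Sigma_0\qquad\text{against}\qquad H_1:\Sigma\ne\Sigma_0. \tag{1.1}$$
The score method of Rao [20] leads to the statistic of Nagao [19] for (1.1), and to that of John [11] for sphericity. Large dimensional versions were studied in [5, 6, 16]. Jiang [10] computed the score and the Hessian of the normal likelihood and replaced the Hessian by its expectation. She then corrected the resulting statistic by the central limit theorem (CLT) for linear spectral statistics (LSS) of Bai and Silverstein [2].

We ask what happens if the Hessian is kept. This is a standard form of the score test, and for fixed $p$ it has the same null limit. It is known that it can be negative or inconsistent under alternatives in fixed dimension [9, 12, 18]. We have found no large dimensional analysis of it for (1.1).

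The statistic turns out to be an LSS with a pole at $1/2$. This pole lies inside the Marčenko–Pastur support exactly when $q=\lim p/n$ is between
$$q_-=\tfrac32-\sqrt2\approx0.086\qquad\text{and}\qquad q_+=\tfrac32+\sqrt2\approx2.914 .$$
The CLT for LSS does not apply there. The closest earlier result is that of Aizenman and Warzel [1]. They showed that shift-invariant random Herglotz functions with singular spectrum have Cauchy boundary values. Using convergence to the sine process, they applied this to resolvent traces of Hermitian Wigner matrices. For real matrices, universality at a fixed point of the spectrum was obtained through Dyson Brownian motion [3, 15]. We know of no such Cauchy theorem for real sample covariance matrices with a general population.

This paper makes three contributions. First, we prove that theorem under conditions (A) and (B) below, together with asymptotic independence from smooth LSS. The proof does not identify the local eigenvalue process. Second, we deduce the limit of the observed-information statistic for $q_-<q<q_+$ and show that it has little or no power against the alternatives covered by these conditions. Third, for normal data we describe the transition to a normal null limit.

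Several ideas in the proofs are borrowed. Spreading a translation over many scales is the method of Mermin and Wagner [17]. The use of integration by parts down to the eigenvalue spacing follows Bourgade, Mody and Pain [4]. The comparison of entry distributions is the four moment method [7, 23].

Section 2 derives the statistic and states the general limit theorem. Section 3 treats the tests, Section 4 gives numerical values, and Section 5 concludes. The longer proofs are in Appendix A.

## 2. Preliminary

### 2.1. Rao's score test with observed information

Let $U$ and $\mathcal H$ be the gradient and Hessian of the normal log-likelihood. As in [10], the parameters are the entries of $\mu$ and $\Sigma$. Let $\hat\mu$ be the sample mean, and put
$$\hat\Sigma=\frac1n\sum_{i=1}^n(\mathbf x_i-\hat\mu)(\mathbf x_i-\hat\mu)',\qquad S=\frac n{n-1}\hat\Sigma .$$

**Definition 2.1.** The observed-information score statistic is $\mathrm{ORST}=-U'\mathcal H^{-1}U$, evaluated at the maximum likelihood estimator under the null hypothesis.

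With the expected information one obtains $\mathrm{RST}=\frac n2\operatorname{tr}(\Sigma_0^{-1}\hat\Sigma-I)^2$ instead.

**Proposition 2.1.** *For the hypothesis (1.1), $\mathrm{ORST}=\frac n2\operatorname{tr}g(\Sigma_0^{-1}\hat\Sigma)$, where*
$$g(x)=\frac{(x-1)^2}{2x-1}=\frac x2-\frac34+\frac1{8(x-1/2)}. \tag{2.1}$$

*Proof.* The statistic is invariant under affine changes of the parameters. Write $\Sigma=\Sigma_0^{1/2}(I+A)\Sigma_0^{1/2}$, $\mu=\hat\mu+\Sigma_0^{1/2}a$ and $W=\Sigma_0^{-1/2}\hat\Sigma\Sigma_0^{-1/2}$. Up to a constant and terms of third order, the log-likelihood is
$$\frac n2\operatorname{tr}[(W-I)A]-\frac n4\operatorname{tr}[(2W-I)A^2]-\frac n2\|a\|^2 .$$
The information is therefore block diagonal, and the score for the mean vanishes. The covariance block is $A\mapsto\frac n2(WA+AW-A)$. It sends $(W-I)(2W-I)^{-1}$ to the score $\frac n2(W-I)$. The inner product of these two matrices is $\frac n2\operatorname{tr}g(W)$. ∎

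The formula holds with any generalized inverse of $\mathcal H$, provided $1/2$ is not an eigenvalue of $W$.

**Corollary 2.1.** *For the hypothesis $\Sigma=\gamma I$ with $\gamma$ unknown, $\mathrm{ORST}=\frac n2\operatorname{tr}g(\hat\Sigma/\hat\gamma)$, where $\hat\gamma=\operatorname{tr}\hat\Sigma/p$.*

*Proof.* The restricted estimator of $\Sigma$ is $\hat\gamma I$. ∎

### 2.2. A limit theorem for LSS with a pole in the spectrum

We use the model $\mathbf x_j=\mu+\Sigma^{1/2}(\xi_{1j},\dots,\xi_{pj})'$. Replacing $\Sigma$ by $\Sigma^{1/2}\Sigma_0^{-1}\Sigma^{1/2}$, we may take $\Sigma_0=I$.

**(A)** The $\xi_{ij}$ are i.i.d. with a fixed real distribution of mean 0 and variance 1, and $q_n=p/n\to q\in(0,\infty)$. The eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$, and their empirical distribution $H_n$ converges weakly to $H$.

Under (A), the spectral distribution of $\hat\Sigma$ converges in probability to a law $F^{q,H}$ [21]. Let $m$ be its Stieltjes transform on the upper half-plane $\mathbb C^+$. Then $\underline m(z)=qm(z)-(1-q)/z$ is a zero of
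$$\mathcal R(v,z)=1+zv-q\int\frac{tv}{1+tv}\,dH(t). \tag{2.2}$$
By [22], $m$ extends continuously to $(0,\infty)$, where $\operatorname{Im}m/\pi$ is the density of $F^{q,H}$. We write $\underline m_n$ and $\mathcal R_n$ when $(q,H)$ is replaced by $(q_n,H_n)$. The next condition concerns a point $E>0$.

**(B)** $\operatorname{Im}m(E)>0$, and one of the following holds.

- **(B1)** The $\xi_{ij}$ are normal.
- **(B2)** All moments of $\xi_{ij}$ are finite. The point $E$ lies in a regular bulk component of $F^{q_n,H_n}$, at a distance from its endpoints that is bounded away from zero.

A component of the support is *regular* if, for every $\delta>0$, the density is bounded below uniformly in $n$ at its points of distance at least $\delta$ from its endpoints [13, Definition 2.7]. This is automatic when $\Sigma=I$.

For $\omega\in\mathbb C^+$, let $\mathcal C(\omega)$ be the Cauchy law with location $\operatorname{Re}\omega$ and scale $\operatorname{Im}\omega$. Its characteristic function is $e^{it\omega}$ for $t>0$. Two tight sequences are *asymptotically independent* if every joint subsequential limit is a product law.

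**Theorem 2.1.** *Assume (A) and (B). Let $f_1,\dots,f_k\in C_c^\infty(\mathbb R)$ be real, and put*
$$\Lambda_n=\big(\operatorname{tr}f_j(\hat\Sigma)-\mathbb E\operatorname{tr}f_j(\hat\Sigma)\big)_{j\le k}.$$
*Let $\hat E_n=E_n+(\mathbf b'\Lambda_n+o_P(1))/n$ be real, where $E_n\to E$ and $\mathbf b\in\mathbb R^k$ are nonrandom. Then $\Lambda_n$ is tight, the probability that $\hat E_n$ is an eigenvalue of $\hat\Sigma$ tends to zero, and*
$$\frac1p\operatorname{tr}(\hat\Sigma-\hat E_nI)^{-1}\Rightarrow\mathcal C(m(E)).$$
*The left side is asymptotically independent of $\Lambda_n$.*

The proof is given in Appendices A.1–A.4. Under these assumptions $\|\hat\Sigma\|$ is below a fixed constant with probability tending to one. Hence the coordinates of $\Lambda_n$ may be taken to agree with suitably centered versions of $\operatorname{tr}\hat\Sigma$ and $\operatorname{tr}\hat\Sigma^2$.

## 3. Limits of the Testing Statistics

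Following [10], we write $\widetilde{\mathrm{RST}}$ and $\widetilde{\mathrm{ORST}}$ for the statistics computed from $S$ in place of $\hat\Sigma$.

**Theorem 3.1.** *Assume (A) with $\Sigma=I$ and $q_-<q<q_+$, and let all moments of $\xi_{ij}$ be finite. Then*
$$\frac2{np}\mathrm{ORST}\Rightarrow\mathcal C(\omega_0),\qquad \omega_0=\frac{1-6q+i\sqrt{12q-4q^2-1}}{16q}. \tag{3.1}$$
*There are constants $d_n$ such that $\frac2n\mathrm{RST}-d_n$ is tight and asymptotically independent of the left side. Either statistic may be replaced by its version computed from $S$.*

*Proof.* The inequality $(1-\sqrt q)^2<1/2$ is equivalent to $q_-<q<q_+$. So (B2) holds at $E=1/2$, and (2.2) gives
$$m(1/2)=\frac{1-2q+i\sqrt{12q-4q^2-1}}{2q}.$$
By (2.1),
$$\frac2{np}\mathrm{ORST}=\frac{\operatorname{tr}\hat\Sigma}{2p}-\frac34+\frac1{8p}\operatorname{tr}\Big(\hat\Sigma-\frac12I\Big)^{-1}. \tag{3.2}$$
The first term tends to $1/2$ in probability. Apply Theorem 2.1 with $\Lambda_n$ formed from $\operatorname{tr}\hat\Sigma$ and $\operatorname{tr}\hat\Sigma^2$. Both $\frac2n\mathrm{RST}$ and $\frac2n\widetilde{\mathrm{RST}}$ equal a constant plus $\Lambda_{n,2}-2\Lambda_{n,1}+o_P(1)$. For $\widetilde{\mathrm{ORST}}$, take $E_n=(n-1)/(2n)$. ∎

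The corrected statistic
$$\frac{32\,\mathrm{ORST}/n^2-(1-6q_n)}{\sqrt{12q_n-4q_n^2-1}}$$
is therefore asymptotically standard Cauchy. Unlike the correction in [10], it does not involve the fourth moment. Note also that $|\omega_0|=1/\sqrt8$ for every $q$. As $q$ increases from $q_-$ to $q_+$, the parameter $\omega_0$ traverses a semicircle, and
$$P(\mathrm{ORST}<0)\to\frac1\pi\arccos\frac{1-6q}{4\sqrt2\,q}. \tag{3.3}$$
This limit increases from 0 to 1.

**Corollary 3.1.** *Under the same assumptions with $\Sigma=\gamma I$, the sphericity statistic of Corollary 2.1 satisfies (3.1). It is asymptotically independent of the centered John statistic $\operatorname{tr}(\hat\Sigma/\hat\gamma-I)^2$.*

*Proof.* Take $\gamma=1$. The normalized statistic is $-\frac14+\frac{\hat\gamma}{8p}\operatorname{tr}(\hat\Sigma-\frac{\hat\gamma}2I)^{-1}$. The point $\hat E_n=\hat\gamma/2$ has the form required in Theorem 2.1. John's statistic equals $p^2\operatorname{tr}\hat\Sigma^2/(\operatorname{tr}\hat\Sigma)^2-p$, which is a constant plus a linear function of $\Lambda_n$ plus $o_P(1)$. ∎

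We turn to power. An *interval test* accepts when ORST lies in a nonrandom interval, which may depend on $n$ and may be unbounded.

**Theorem 3.2.** *Assume (A), and (B) at $E=1/2$. Then*
$$\frac2{np}\mathrm{ORST}\Rightarrow\mathcal C(\omega_H),\qquad \omega_H=\frac12\int t\,dH(t)-\frac34+\frac{m(1/2)}8 .$$
*If also $q_-<q<q_+$, every interval test of limiting size $\alpha\in(0,1)$ satisfies*
$$\limsup_n\,(\text{power})\le\min\Big\{\kappa\alpha,\ 1-\frac{1-\alpha}\kappa\Big\}<1,\qquad
\kappa=\frac{|\omega_H-\bar\omega_0|+|\omega_H-\omega_0|}{|\omega_H-\bar\omega_0|-|\omega_H-\omega_0|}.$$

*Proof.* The limit follows from (3.2) and Theorem 2.1. Since the limit laws are continuous, probabilities of intervals converge uniformly. The density of $\mathcal C(\omega)$ at a given point is a positive harmonic function of $\omega$. By Harnack's inequality, the ratio of the densities of $\mathcal C(\omega_H)$ and $\mathcal C(\omega_0)$ lies in $[1/\kappa,\kappa]$. ∎

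**Corollary 3.2.** *Assume (A) with normal data and $q_-<q<q_+$. If $\|\Sigma-I\|_F^2=o(p)$, every interval test of limiting size $\alpha$ has limiting power $\alpha$. If in addition $\Sigma\succeq I$ and $\|\Sigma-I\|_F\to\infty$, the corrected expected-information test of [10] has power tending to one.*

*Proof.* Here $H=\delta_1$, so (B1) holds and $\omega_H=\omega_0$. For the second assertion,
$$\mathbb E\operatorname{tr}(S-I)^2=\|\Sigma-I\|_F^2+\frac{(\operatorname{tr}\Sigma)^2+\operatorname{tr}\Sigma^2}{n-1}.$$
This exceeds the null mean by at least $\|\Sigma-I\|_F^2$. The variance is bounded by the Gaussian Poincaré inequality, and the critical value is within $O(1)$ of the null mean. ∎

Finally we consider the other ratios. Put $c_n=p/(n-1)$. Let $\mathsf a_1<\mathsf a_2<\cdots$ be the Airy point process of the orthogonal ensemble, reflected so that $\mathsf a_j\to+\infty$.

**Theorem 3.3.** *Let the data be normal with $\Sigma=I$, and let $c_n\to q\in(0,\infty)$.*

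*(a) If $q\notin[q_-,q_+]$, put $D=q^2-3q+\frac14$ and $\varrho=\frac12(q+\frac12-\sqrt D)$. Then*
$$\frac2n\widetilde{\mathrm{ORST}}-p\,\frac{1-6c_n-\sqrt{4c_n^2-12c_n+1}}{16c_n}\Rightarrow N\Big(\frac{\varrho}{8D},\ \frac q{32D^2}+\frac q2-\frac{\varrho}{4\sqrt D}\Big).$$

*(b) Put $a_n=(1-\sqrt{c_n})^2$ and $\sigma_n=(n-1)^{-2/3}c_n^{-1/6}a_n^{2/3}$. If $(\frac12-a_n)/\sigma_n\to x\in\mathbb R$, so that $q=q_\pm$, then*
$$\sigma_n\Big[\frac{16}n\widetilde{\mathrm{ORST}}+2p-\frac p{\sqrt{c_n}(1-\sqrt{c_n})}\Big]\Rightarrow
\lim_{K\to\infty}\Big[\sum_j\Big(\frac1{\mathsf a_j-x}-\frac1{\mathsf a_j-iK}\Big)+i\sqrt{iK}\Big].$$
*The square root is the principal one, and the limit in $K$ exists in probability.*

The proof is in Appendix A.5. Part (a) is an application of [2]. The limit in (b) is a regularized Stieltjes transform of the Airy process; related limits for characteristic polynomials appear in [14].

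## 4. Numerical Study

The values in this section come from the limit formulas, not from simulation. The classical rule compares ORST with a quantile of $\chi^2_{p(p+1)/2}$. On the scale of (3.1) this quantile tends to $q$, whatever the nominal level. Table 1 gives the resulting sizes.

**Table 1.** Null limits from (3.1) and (3.3).

| $q$ | location | scale | $P(\mathrm{ORST}<0)$ | size of the $\chi^2$ rule |
|---|---|---|---|---|
| 0.1 | 0.250 | 0.250 | 0.250 | 0.672 |
| 0.25 | −0.125 | 0.331 | 0.615 | 0.230 |
| 0.5 | −0.250 | 0.250 | 0.750 | 0.102 |
| 1 | −0.313 | 0.165 | 0.845 | 0.040 |
| 2 | −0.344 | 0.083 | 0.925 | 0.011 |

The first normal alternative simulated in [10] doubles 2% of the variances. At $q=1$, equation (2.2) gives $m(1/2)\approx-0.497+1.315i$. The upper-tail ORST test of limiting size $0.05$ then has limiting power about $0.050$. The expected-information test has limiting power one, by the moment calculation in Corollary 3.2.

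## 5. Conclusion

For i.i.d. standardized variables with all moments, the two forms of Rao's statistic are asymptotically independent under the null hypothesis when $q_-<q<q_+$. The observed-information form can be calibrated by a Cauchy law, but calibration does not restore its power. These results support the choice of the expected information in [10].

The phenomenon depends on the parametrization, since the two informations coincide at the restricted estimator when the parameter is $\Sigma^{-1}$. We have not treated variables with only four moments, nor the critical windows for nonnormal data.

## Appendix A. Derivations and Proofs

### A.1. Notation and resolvent bounds

Put $X=n^{-1/2}(\xi_{ij})$, $T=\Sigma^{1/2}$, $J=I_n-\mathbf 1\mathbf 1'/n$ and $Y=TXJ$, so that $\hat\Sigma=YY'$. Let $t_i$ and $y_j$ be the columns of $T$ and $Y$, and let $\partial_{ij}=\partial/\partial X_{ij}$. With $z=w^2$, define
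$$B=\begin{pmatrix}0&Y\\Y'&0\end{pmatrix},\quad R=(B-w)^{-1},\quad G=(\hat\Sigma-z)^{-1},\quad u(z)=\frac1n\operatorname{tr}(Y'Y-z)^{-1}.$$
The eigenvalues $\ell_a$ of $B$ are symmetric about zero. The lower left block of $R$ is $Y'G$, and
$$M(w):=\frac1n\operatorname{tr}R=2wu(z)+\frac{1-q_n}w=\frac{2w}n\operatorname{tr}G-\frac{1-q_n}w. \tag{A.1}$$
Let $s,s_n,\hat s_n$ be the square roots of $E,E_n,\hat E_n$, and put $\varpi=2s\underline m(E)+(1-q)/s$. By (A.1), it suffices to prove that $M(\hat s_n)\Rightarrow\mathcal C(\varpi)$, asymptotically independently of $\Lambda_n$.

We have $\partial_{ij}B=v_1v_2'+v_2v_1'$, where $v_1=(t_i,0)$ and $v_2=(0,Je_j)$ are bounded nonrandom vectors.

**Smooth statistics.** For $f\in C_c^\infty$, the variable $Z=\operatorname{tr}f(\hat\Sigma)$ differs from $\frac12\operatorname{tr}f(B^2)$ by a constant. Duhamel's formula gives $|\partial_{ij}^k\operatorname{tr}e^{i\lambda B}|\le C_k|\lambda|^k$ for $k\ge1$. Fourier inversion then gives
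$$|\partial_{ij}^kZ|\le C_k. \tag{A.2}$$
Also $\sum_{ij}(\partial_{ij}Z)^2=\|2Tf'(\hat\Sigma)Y\|_F^2\le Cn$. Taylor expansion at $X_{ij}=0$ yields
$$\mathbb E\big(Z-Z|_{X_{ij}=0}\big)^2\le Cn^{-1}\mathbb E(\partial_{ij}Z)^2+Cn^{-2}.$$
By the Efron–Stein inequality, $\operatorname{Var}Z\le C$. Thus $\Lambda_n$ is tight.

**Bounds under (B2).** Let $R^0$ be defined like $R$, with $J$ replaced by $I$. We use the anisotropic local law in a regular bulk component, due to Knowles and Yin [13, Section 3]. In our normalization it gives the following.

> There is $c>0$ such that, for all $\varepsilon,D>0$ and all large $n$,
> $$P\big(|v'(R^0-\Pi)\tilde v|>n^{-\varepsilon/4}\big)\le n^{-D},\qquad \Pi=\operatorname{diag}\big(-w^{-1}(I+\underline m_n(z)\Sigma)^{-1},\ w\underline m_n(z)I\big).$$
> This holds uniformly for nonrandom unit vectors $v,\tilde v$, for $|\operatorname{Re}w-s|\le c$ and $n^{-1+\varepsilon}\le\operatorname{Im}w\le c$, and for independent standardized entries with given bounds on their moments.

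In this region $|\underline m_n|$ is bounded and $\operatorname{Im}\underline m_n$ is bounded below. With $\mathbf e=(0,\mathbf 1/\sqrt n)$, the Schur complement formula reads
$$R=R^0-\frac{R^0\mathbf e\mathbf e'R^0}{\mathbf e'R^0\mathbf e}-\frac{\mathbf e\mathbf e'}w .$$
Hence, in the same region and for every $D$,
$$P(|v'R\tilde v|>C)=O(n^{-D}). \tag{A.3}$$

Call a variable *moderate* if each of its moments is $O(n^\varepsilon)$ for every $\varepsilon>0$. For real $v$ we have $\|Rv\|^2=\operatorname{Im}(v'Rv)/\operatorname{Im}w$. It follows that $\eta\,|v'R(x+i\eta)v|$ is nondecreasing in $\eta$. Together with polarization and $\|R\|\le1/\operatorname{Im}w$, this shows that $v'R\tilde v$ and $n^{-1}v'R^2\tilde v$ are moderate as long as $n\operatorname{Im}w$ is bounded below.

By Woodbury's formula, the same is true of their suprema over changes of one entry of $X$ by at most $2n^{-1/3}$. Since $\partial_{ij}R=-R(\partial_{ij}B)R$, we obtain:

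**(M)** *The derivatives $\partial_{ij}^k(v'R\tilde v)$, $k\ge0$, and $\partial_{ij}^kM(w)$, $k\ge1$, are moderate, as are their suprema over such changes.*

These derivatives are also bounded deterministically by powers of $n$, and $P(|X_{ij}|>n^{-1/3})$ decays faster than any power. So (M) controls the expected Taylor remainders used below.

### A.2. The resolvent trace just above the eigenvalue spacing

**Lemma A.1.** *For every $\varepsilon>0$,*
$$\lim_{K\to\infty}\limsup_nP\big(|M(s_n+iK/n)-\varpi|>\varepsilon\big)=0 .$$

*Proof.* Let $w=s_n+i\eta$, where $1/n\le\eta\le\eta_0$ and $\eta_0$ is small. Write $u=u(w^2)$. Let $A=A(u)$ be a smooth matrix function of $(\operatorname{Re}u,\operatorname{Im}u)$. Then
$$\operatorname{tr}(A\hat\Sigma G)=\sum_{ij}X_{ij}\,y_j'GAt_i,\qquad \partial_{ij}y_j=(1-n^{-1})t_i,\qquad \partial_{ij}G=-G(t_iy_j'+y_jt_i')G .$$
We also have $\hat\Sigma G=I+zG$ and $1-n^{-1}\operatorname{tr}\hat\Sigma G=-zu$. For normal entries, integration by parts therefore gives
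$$\mathbb E\,\frac1n\operatorname{tr}A\big[I+z(I+u\Sigma)G\big]=\mathbb E\,\mathcal E, \tag{A.4}$$
where
$$n^2\mathcal E=-\operatorname{tr}(A\Sigma G)-\operatorname{tr}(\hat\Sigma GA\Sigma G)+\sum_{ij}y_j'G(\partial_{ij}A)t_i .$$
By the spectral theorem,
$$n+\|G\|_F^2+\|GY\|_F^2+\|\hat\Sigma G\|_F^2\le Cn(\operatorname{Im}u+\eta)/\eta .$$
Moreover $\partial_{ij}u=-2n^{-1}t_i'G^2y_j$ and $\|G\|\le C/\eta$. The Cauchy–Schwarz inequality yields
$$|\mathcal E|\le C(\operatorname{Im}u+\eta)\Big(\frac{\|A(u)\|}{n\eta}+\frac{\|\nabla A(u)\|}{(n\eta)^2}\Big). \tag{A.5}$$

Take a nonnegative $\theta\in C_c^\infty(\mathbb C^+)$, and choose
$$A(v)=\theta(v)\overline{\mathcal R_n(v,z)}\,(I+v\Sigma)^{-1}.$$
Since $n^{-1}\operatorname{tr}[(I+u\Sigma)^{-1}+zG]=\mathcal R_n(u,z)$, we get
$$\mathbb E\,\theta(u)|\mathcal R_n(u,z)|^2\le C_\theta\big((n\eta)^{-1}+n^{-1/3}\big). \tag{A.6}$$

This bound also holds under (B2). Indeed, let $\phi=y_j'GAt_i$, regarded as a function of $X_{ij}$. Then
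$$|\mathbb EX_{ij}\phi-n^{-1}\mathbb E\phi'|\le\mathbb E\Big[(|X_{ij}|^3+|X_{ij}|/n)\sup_{|x|\le|X_{ij}|}|\phi''(x)|\Big].$$
Write $(I+u\Sigma)^{-1}$ as a Cauchy integral over a fixed contour in $\mathbb C^+$ surrounding the support of $\theta$. This expresses $\phi$ as an integral of smooth compactly supported functions of $u$ times forms $v'R\tilde v$ with nonrandom vectors. By (M), the last display is $O(n^{-3/2+1/6})$. Summing over $i,j$ and dividing by $n$ gives the term $n^{-1/3}$ in (A.6).

The only zero of $\mathcal R(\cdot,E)$ in $\mathbb C^+$ is $\underline m(E)$. To see this, note that the zeros are the fixed points of
$$v\mapsto-\Big(E-q\int\frac t{1+tv}\,dH(t)\Big)^{-1}.$$
This is a holomorphic self-map of $\mathbb C^+$ other than the identity, so it has at most one fixed point.

Let $\mathcal D$ be a small open disc about $\underline m(E)$, with closure in $\mathbb C^+$. If $\eta\le\eta'\le2\eta$, the points $(s_n+i\eta)^2$ and $(s_n+i\eta')^2$ are at bounded hyperbolic distance. By the Schwarz–Pick lemma there is a compact $\mathcal K\subset\mathbb C^+$ such that $u\in\mathcal D$ at height $\eta'$ implies $u\in\mathcal K$ at height $\eta$.

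Choose $\eta_0$ so small that $\underline m((s+i\eta_0)^2)\in\mathcal D$, and that $|\mathcal R_n(v,z)|$ is bounded below for $v\in\mathcal K\setminus\mathcal D$, $\eta\le\eta_0$ and large $n$. Taking $\theta=1$ on $\mathcal K$ in (A.6) gives
$$P(u\in\mathcal K\setminus\mathcal D)\le C\big((n\eta)^{-1}+n^{-1/3}\big).$$
At height $\eta_0$ we have $P(u\in\mathcal D)\to1$, by convergence of the spectral distribution. Descend from $\eta_0$ through the heights $2^jK/n<\eta_0$, $j\ge0$. A first exit from $\mathcal D$ must land in $\mathcal K\setminus\mathcal D$. Thus $u\notin\mathcal D$ at height $K/n$ with probability at most $C/K+o(1)$. Now use (A.1). ∎

### A.3. Invariance under small shifts

Fix $t>0$ and a real $f\in C_c^\infty(\mathbb R)$. For $\zeta\in\mathbb C^+$ put
$$\Psi_\zeta=\exp\{itM(s_n+\zeta/n)+i\operatorname{tr}f(\hat\Sigma)\},\qquad h_n(\zeta)=\mathbb E\Psi_\zeta .$$
Both functions are holomorphic in $\zeta$ and bounded by one.

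**Lemma A.2.** *For all $\zeta,\zeta'\in\mathbb C^+$, $h_n(\zeta)-h_n(\zeta')\to0$.*

*Proof.* **Step 1: a normal component.** We first reduce to entries of the form $\sqrt{1-\tau}\,\xi^0+\sqrt\tau\,\xi^1$, where $\xi^1$ is standard normal and independent of $\xi^0$. Under (B1), take $\tau=1$.

Under (B2), take $\tau=n^{-1/4}$. Let $\mu_k=\mathbb E\xi_{11}^k$, and let $x_1,x_2$ be the roots of
$$x^2-\mu_3(1-\tau)^{-3/2}x-(\mu_4-\mu_3^2).$$
Give $\xi^0$ mass $1/(x_1(x_1-x_2))$ at $x_1$, mass $1/(x_2(x_2-x_1))$ at $x_2$, and the remaining mass at 0. This is possible because $\mu_4-\mu_3^2\ge1$. The new entries have first four moments $0,1,\mu_3,\mu_4+O(\tau)$, and each of their moments is bounded in $n$.

Replace the entries one at a time, and expand $\Psi_\zeta$ to fourth order in the entry being replaced. The bounds (A.2) and (M) hold for all the intermediate matrices. Hence $h_n(\zeta)$ changes by
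$$O\big(n^{2+\varepsilon}(\tau n^{-2}+n^{-5/2})\big)=o(1).$$
We work with the new entries from now on.

**Step 2: a vector field that shifts the spectrum near $s_n$.** Fix an integer $L$, and put $r_k=2^{-k}s\tau$ for $1\le k\le L$. Let $\chi$ be smooth, with $0\le\chi\le1$, support in $[-1,1]$, and $\chi=1$ on $[-\frac12,\frac12]$. Define
$$\chi_k(x)=\chi\Big(\frac{x-s_n}{r_k}\Big),\qquad \varphi(x)=\frac1L\sum_{k=1}^L\big(\chi_k(x)-\chi_k(-x)\big).$$
Then $\varphi$ is odd, $|\varphi|\le1$, and $\varphi=1$ within distance $r_L/2$ of $s_n$.

Let $V(X)=T^{-1}[\varphi(B)]_{12}$, where the subscript denotes the upper right block. Since $\varphi$ is odd, the diagonal blocks of $\varphi(B)$ vanish, and $[\varphi(B)]_{12}J=[\varphi(B)]_{12}$. Replacing $X$ by $X+\epsilon V$ therefore replaces $B$ by $B+\epsilon\varphi(B)$. So the directional derivative satisfies $\nabla_V\ell_a=\varphi(\ell_a)$.

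Conditionally on the variables $\xi^0$, the entries of $X$ are independent normal with variance $\tau/n$. Gaussian integration by parts gives $\mathbb E\nabla_V\Psi_\zeta=\mathbb E[\Psi_\zeta\,\delta(V)]$, where the Gaussian divergence $\delta(V)$ satisfies
$$\mathbb E\,\delta(V)^2=\frac n\tau\mathbb E\|V\|_F^2+\mathbb E\operatorname{tr}(DV\circ DV).$$
In an eigenbasis of $B$, the derivative of $B\mapsto\varphi(B)$ is entrywise multiplication by the divided differences $\varphi[\ell_a,\ell_b]$. Since $T$ and $T^{-1}$ are bounded,
$$|\mathbb E\nabla_V\Psi_\zeta|^2\le C\,\mathbb E\Big[\frac n\tau\sum_a|\varphi(\ell_a)|+\sum_{a,b}\varphi[\ell_a,\ell_b]^2\Big]. \tag{A.7}$$

**Step 3: the cost of the shift.** Put $d_a=|\ell_a-s_n|$. Let $\Omega_n$ be the event
$$\#\{a:d_a\le r\}\le C_1nr\qquad\text{for all }r\ge r_L .$$
Up to the value of $C_1$, it is enough to check dyadic radii below a small constant.

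Under (B1) there are finitely many such radii, and the limiting density is bounded near $s$. So $P(\Omega_n)\to1$. Under (B2), the count is at most $2r\operatorname{Im}\operatorname{tr}R(s_n+ir)$, so (A.3) gives $P(\Omega_n^c)=O(n^{-D})$ for every $D$. In both cases $C_1$ does not depend on $L$. The bracket in (A.7) is always $O(n^2r_L^{-2})$, so $\Omega_n^c$ contributes $o(n^2)$.

On $\Omega_n$,
$$\sum_a|\varphi(\ell_a)|\le Cn\tau/L. \tag{A.8}$$
Distinguishing whether $\max(d_a,d_b)$ exceeds $2r_k$, we find
$$|\chi_k[\ell_a,\ell_b]|\le\frac{C\,\mathbf 1\{\min(d_a,d_b)\le r_k\}}{r_k+\max(d_a,d_b)} .$$
For $k\le l$, summation over dyadic shells gives
$$\sum_{a,b}|\chi_k[\ell_a,\ell_b]\,\chi_l[\ell_a,\ell_b]|\le Cnr_l\sum_b\frac1{(r_k+d_b)(r_l+d_b)}\le Cn^2(1+l-k)2^{-(l-k)}.$$
The sum of these bounds over $k$ and $l$ is $O(n^2L)$. The reflected functions satisfy the same bounds, by symmetry of the spectrum. Hence $\sum_{a,b}\varphi[\ell_a,\ell_b]^2\le Cn^2/L$ on $\Omega_n$, and
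$$\limsup_n\,n^{-1}|\mathbb E\nabla_V\Psi_\zeta|\le CL^{-1/2} \tag{A.9}$$
uniformly in $\zeta$.

**Step 4: conclusion.** With $w=s_n+\zeta/n$,
$$\partial_\zeta\Psi_\zeta+\frac1n\nabla_V\Psi_\zeta=\Big[\frac{it}{n^2}\sum_a\frac{1-\varphi(\ell_a)}{(\ell_a-w)^2}+\frac in\sum_a\ell_af'(\ell_a^2)\varphi(\ell_a)\Big]\Psi_\zeta .$$
For $\zeta$ in a compact set, the first term in the bracket is $O(n^{-1}r_L^{-2})=o(1)$. By (A.8), the expected modulus of the second is at most $C/L+o(1)$. Use (A.9) and let $L\to\infty$. This shows that $h_n'\to0$ locally uniformly on $\mathbb C^+$. ∎

### A.4. Proof of Theorem 2.1

Apply Lemma A.2 with $\zeta'=iK$ and with $f$ a linear combination of $f_1,\dots,f_k$. Then let $K\to\infty$ and use Lemma A.1. For every $\zeta\in\mathbb C^+$ we obtain
$$\mathbb E\big[(e^{itM(s_n+\zeta/n)}-e^{it\varpi})\,\psi(\Lambda_n)\big]\to0 \tag{A.10}$$
when $\psi$ is a trigonometric polynomial. By tightness and approximation on large cubes, (A.10) holds for every bounded continuous $\psi$.

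We have $n(\hat s_n-s_n)=\mathbf b'\Lambda_n/(2s)+o_P(1)$. By Cauchy's estimate, $\zeta\mapsto e^{itM(s_n+\zeta/n)}$ is $\delta^{-1}$-Lipschitz on the line $\operatorname{Im}\zeta=\delta$. Take a fine continuous partition of unity on a large cube in $\mathbb R^k$. On the support of each piece, $\mathbf b'\Lambda_n/(2s)$ is nearly constant. Applying (A.10) to each piece gives, for every $\delta>0$,
$$\mathbb E\big[(e^{itM(\hat s_n+i\delta/n)}-e^{it\varpi})\,\psi(\Lambda_n)\big]\to0. \tag{A.11}$$

It remains to reach $\delta=0$. Put
$$I_\delta=\operatorname{Im}M(\hat s_n+i\delta/n)=\sum_a\frac\delta{n^2(\ell_a-\hat s_n)^2+\delta^2}.$$
Taking $\psi=1$ and $t=2\delta$ in (A.11) gives $\liminf_n\mathbb Ee^{-2\delta I_\delta}\ge e^{-2\delta\operatorname{Im}\varpi}$. Therefore
$$\limsup_nP\big(I_\delta\ge1/(2\delta)\big)\le C\delta .$$
If $I_\delta<1/(2\delta)$, no eigenvalue lies within $\delta/n$ of $\hat s_n$, and
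$$|M(\hat s_n)-M(\hat s_n+i\delta^3/n)|\le\sum_a\frac{\delta^3}{n^2(\ell_a-\hat s_n)^2}\le2\delta^2I_\delta\le\delta .$$
Let $\delta\to0$. We conclude that $\hat s_n$ is an eigenvalue with probability tending to zero, and that (A.11) holds with $\delta=0$.

Since $M(\hat s_n)$ is real, complex conjugation handles $t<0$. Along any subsequence on which $\Lambda_n$ converges, the joint characteristic function therefore converges to a product whose first factor is that of $\mathcal C(\varpi)$. ∎

### A.5. Proof of Theorem 3.3

Put $N=n-1$. We may write $S=XX'$, where $X$ is $p\times N$ with independent $N(0,1/N)$ entries.

**Part (a).** For real white Wishart matrices with $q<1$, the CLT of [2] has the following form; see also [24, Chapter 3]. Suppose $g$ is analytic near the limiting support and $g(1+q+2\sqrt q\cos\vartheta)=\sum_{k\ge0}g_k\cos k\vartheta$. Then
$$\operatorname{tr}g(S)-p\int g\,dF^{c_n,\delta_1}\Rightarrow N\Big(\frac12\sum_{k\ge1}g_{2k},\ \frac12\sum_{k\ge1}kg_k^2\Big).$$
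For $q>q_+$, apply this to $X'X/c_n$ and the functions $g(c_n\,\cdot)$. They converge uniformly on a complex neighborhood of the support, which suffices by the tightness of the resolvent process in [2, Lemma 1.1]. The $p-N$ zero eigenvalues of $S$ cancel the atom of $F^{c_n,\delta_1}$, so the same formula holds.

With $\rho=\varrho/\sqrt q\in(0,1)$, the Poisson kernel expansion and (2.1) give
$$g_k=\frac{(-\rho)^k}{4\sqrt D}+\sqrt q\,\mathbf 1\{k=1\}\quad(k\ge1),\qquad \frac\rho{1-\rho^2}=\sqrt{\frac qD}.$$
Summing the two series gives the stated mean and variance. The centering follows from (2.1), because the Stieltjes transform of $F^{c_n,\delta_1}$ at $1/2$ is
$$\frac{1-2c_n-\sqrt{4c_n^2-12c_n+1}}{2c_n}.$$

**Part (b).** Let $u(z)=N^{-1}\operatorname{tr}(X'X-z)^{-1}$ and $z=a_n+i\eta$, with $\eta$ small. The polynomial $\mathcal P(v)=zv^2+(z+1-c_n)v+1$ has roots
$$u_\pm=u_0\pm c_n^{1/4}a_n^{-1}\,i\sqrt{i\eta}+O(\eta),$$
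where $u_0$ is the real double root at $\eta=0$. Put $\Delta=|u-u_+|$ and $\Theta=\Delta+\sqrt\eta$. Since $\operatorname{Im}u>0$ and $\operatorname{Im}u_-\le-c\sqrt\eta$, we have
$$|\mathcal P(u)|\asymp\Delta\Theta,\qquad |\mathcal P'(u)|+\operatorname{Im}u+\eta\le C\Theta .$$

The identity (A.4) and the bound (A.5) hold with $N$ in place of $n$ and $J=I$; the first term of $\mathcal E$ is then absent. Taking $A=\overline{\mathcal P(u)}I$ gives
$$\mathbb E|\mathcal P(u)|^2\le C\,\mathbb E\Big[\frac{|\mathcal P(u)|\Theta}{N\eta}+\frac{\Theta^2}{(N\eta)^2}\Big].$$
It follows that $\eta\,\mathbb E\Delta^2\le C(\mathbb E\Delta^2+\eta)/(N\eta)^2$. Hence $\mathbb E\Delta^2\le C/(N\eta)^2$ whenever $N^2\eta^3$ exceeds a sufficiently large constant.

Set $Q_n(\zeta)=N\sigma_n(u(a_n+\sigma_n\zeta)-u_0)$. Since $N\sigma_n^{3/2}c_n^{1/4}=a_n$, for large $K$ we get
$$\limsup_n\mathbb E|Q_n(iK)-i\sqrt{iK}|^2\le C/K^2. \tag{A.12}$$

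Let $\lambda_j$ be the nonzero eigenvalues of $S$. The points $\nu_j=(\lambda_j-a_n)/\sigma_n$ converge as a point process to $(\mathsf a_j)$ [8]. With $x_n=(\frac12-a_n)/\sigma_n$,
$$Q_n(x_n)-Q_n(iK)=\sum_j\Big(\frac1{\nu_j-x_n}-\frac1{\nu_j-iK}\Big)+O(N\sigma_n^2),$$
and $N\sigma_n^2\to0$. For large $L$, the terms with $|\nu_j|>L$ contribute at most $C_KL^{-1}\operatorname{Im}Q_n(iL)$. By (A.12), the upper limit of the expectation of this bound is $O(L^{-1/2})$. Almost surely $x$ is not a point of the limit process. So the sum converges in law to the corresponding Airy sum, jointly for finitely many $K$.

Let $\mathcal A_K$ be the bracket on the right side of (b). By (A.12) and Fatou's lemma, $\|\mathcal A_K-\mathcal A_{K'}\|_{L^2}\le C(1/K+1/K')$. Thus $\mathcal A_K$ converges in probability, and (A.12) shows that $Q_n(x_n)$ converges in law to the same limit.

Finally, the Stieltjes transform of $F^{c_n,\delta_1}$ at $a_n$ is $1/(\sqrt{c_n}(1-\sqrt{c_n}))$, and $\operatorname{tr}S=p+O_P(1)$. By (2.1), the left side of (b) equals $Q_n(x_n)+o_P(1)$. ∎
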